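# A Simplified Convergence Analysis for α-PSRO

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits α-PSRO, the population-based training algorithm of Muller et al. (2020). Their main result, stated as four propositions, describes when the algorithm finds part or all of a sink strongly-connected component of a game. We give a simpler proof. Both partial-convergence guarantees follow from one observation: once the algorithm has stopped, no single deviation improves on every member of a sink component of the meta-game. Full convergence under a novelty-bound oracle follows directly from the stopping rule. The arguments use only the positivity of the weights given to the oracle, which we verify for α-Rank. A single $4\times4$ game supplies the matching counterexample and also shows the failure of standard best responses.

## 1 Introduction

Large games are often approached by solving a small part of the game and then enlarging that part. Policy-Space Response Oracles (PSRO) (Lanctot et al., 2017) follow this plan: a meta-solver weights the strategies found so far, and an oracle adds responses to those weights. With Nash equilibria and best responses, the procedure can only stop at an equilibrium of the whole game (McMahan et al., 2003).

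Muller et al. (2020) adapted PSRO to α-Rank (Omidshafiei et al., 2019), whose solutions lie on the sink strongly-connected components (SSCCs) of a game's response graph. Their algorithm, α-PSRO, uses a preference-based best response (PBR) as its oracle. Their Propositions 1–4 state that it recovers a cycle of any SSCC it meets, that a novelty-bound variant recovers a whole SSCC, and that the unmodified algorithm must meet an SSCC with a single population but need not with several.

We reprove all four propositions, for arbitrary initial populations and tie-breaking. The original proofs are already elementary, so the gain is in the number of things to check. One lemma replaces the separate oracle arguments for Propositions 1 and 3. Nothing is tracked along the run, and there is no case analysis on α-Rank masses. The proof of Proposition 2 avoids a step that was originally asserted without argument. One fully specified two-player game replaces the four games used for the negative results.

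## 2 Preliminaries

**Games** There are $K$ players, and player $k$ has a finite strategy set $S^k$ and payoff function $M^k$. We treat two settings together, in terms of *nodes* and *moves*.

- *Multi-population (MP).* A node is a profile $s\in\prod_k S^k$. A move $x$ consists of a player $k$ and a strategy $\sigma\in S^k$, and sends $s$ to $x(s)=(\sigma,s^{-k})$. It *improves* $s$ if $M^k(x(s))>M^k(s)$.
- *Single-population (SP).* The game is two-player and symmetric, and a node is a strategy $s$. A move $x$ is a strategy $\sigma$, and $x(s)=\sigma$. It *improves* $s$ if $M^1(\sigma,s)>M^2(\sigma,s)$, in which case we also say that $\sigma$ *beats* $s$.

Switching to the strategy already in use gains nothing, so in both settings

$$x \text{ never improves } x(s). \tag{1}$$

**Response Graphs** The response graph has an edge $s\to x(s)$ whenever $x$ improves $s$. An *SSCC* is a nonempty, strongly connected set of nodes that no edge leaves. In any finite directed graph, every node has a path to an SSCC, and distinct SSCCs are disjoint.

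In the SP setting we assume, as Muller et al. do in their proof, that any two distinct nodes are joined by an edge. That is, there are *no draws*. Appendix A.1 shows that their result requires this.

**α-Rank** α-Rank runs a random walk on the nodes that favors the edges of the response graph, with an intensity $\alpha$. We write $\pi_\alpha$ for its stationary distribution and $\pi$ for the limit as $\alpha\to\infty$. Appendix C gives the transition probabilities.

## 3 Policy-Space Response Oracles: The α-Rank Variant

The algorithm maintains a nonempty *population* $P$ of nodes. This is a product $\prod_k P^k$ with $P^k\subseteq S^k$ in the MP setting, and a set of strategies in the SP setting. A move is *old* if its strategy is already in the population of the player concerned, and *new* otherwise.

The *meta-game* is the game restricted to $P$, and its SSCCs are the *meta-SSCCs*. Old moves map $P$ into $P$, so for every meta-SSCC $D$,

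$$\text{if an old move } x \text{ improves } s\in D, \text{ then } x(s)\in D. \tag{2}$$

The oracle is queried on each meta-SSCC $D$, with the α-Rank distribution of the meta-game restricted to $D$. We denote this restriction by $\pi_D$; precisely, it is the limit of $\pi_\alpha(\,\cdot\mid D)$. It is positive on all of $D$ (Appendix C). Appendix A.2 treats the alternative of restricting after the limit. The *score* of a move is

$$\operatorname{score}_D(x)=\pi_D\{s\in D: x \text{ improves } s\}.$$

By positivity, a move has score $1$ exactly when it improves every node of $D$, and score $0$ exactly when it improves none.

> **Algorithm 1: α-PSRO** (Muller et al., 2020)
>
> 1. Compute the meta-SSCCs $D$ of the population and their weights $\pi_D$.
> 2. For each $D$ and each player, the PBR oracle returns one or more of that player's moves of maximal score.
> 3. If no returned move is new, stop. Otherwise add the returned strategies and repeat.

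The population only grows and the game is finite, so the algorithm stops. We call its last population *final*.

## 4 Simplifying PSRO Theory

Table 1 lists the results. Propositions are numbered as in Muller et al. (2020), and the proofs are in Appendix B.

| Setting | Meta-solver | Oracle | Guarantee |
|---|---|---|---|
| SP / MP | Any | Best response | None (Example 1) |
| SP / MP | α-Rank | PBR | α-partial, once an SSCC is met (Proposition 1) |
| SP / MP | α-Rank | Novelty-bound PBR | α-full (Proposition 2) |
| SP | α-Rank | PBR | α-partial (Proposition 3) |
| MP | α-Rank | PBR | May meet no SSCC (Proposition 4) |

*Table 1: Summary of results.*

### 4.1 A Single Counterexample

The negative results use the game in Table 2, which is rock-paper-scissors with a fourth strategy $X$.

| | $A$ | $B$ | $C$ | $X$ |
|---|---|---|---|---|
| $A$ | $0$ | $-2$ | $2$ | $-4$ |
| $B$ | $2$ | $0$ | $-2$ | $-5$ |
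| $C$ | $-2$ | $2$ | $0$ | $-6$ |
| $X$ | $-1$ | $-3$ | $-3$ | $0$ |

*Table 2: A symmetric two-player game. Each entry is the payoff of the row strategy against the column strategy.*

**Example 1.** In the SP setting, $X$ beats every other strategy, so $\{X\}$ is the only SSCC.

In the MP setting, let $H=\{A,B,C\}^2$. Best responses by the losing player form a cycle through its six off-diagonal profiles. Each diagonal profile has an edge from this cycle and an edge into it, so $H$ is strongly connected. There is an edge $(C,A)\to(X,A)$, and $X$ is the unique best response to $X$. Hence every profile has a path to $(X,X)$, which is the only SSCC.

Against each of $A,B,C$, strategy $X$ pays less than $A$. So PSRO with best responses, started without $X$, never adds $X$. It misses the SSCC in both settings, whatever the meta-solver.

### 4.2 A Property of the PBR Oracle

PBR does better because of the following fact.

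**Lemma 1.** *If $D$ is a meta-SSCC of the final population of α-PSRO, then no move, old or new, improves every node of $D$.*

The idea is that an old move improving all of $D$ would land in $D$, and so would have to improve its own outcome.

### 4.3 α-PSRO: Convergence Guarantees

The following two notions are due to Muller et al.

**Definition 1.** A run converges **α-fully** to an SSCC $U$ if its final population contains $U$. It converges **α-partially** to $U$ if that population contains a directed cycle of $U$. As in the original proofs, a one-node SSCC counts as its own cycle.

**Definition 2.** The **novelty-bound** oracle maximizes the score over the player's new moves of positive score, and returns nothing if there are none.

**Proposition 1.** *α-PSRO converges α-partially to every SSCC that its population ever meets.*

**Proposition 2.** *With the novelty-bound oracle, every meta-SSCC of the final population is an SSCC of the game. In particular, the run converges α-fully to at least one SSCC.*

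**Proposition 3.** *In the SP setting, the game has exactly one SSCC, and α-PSRO converges α-partially to it.*

**Proposition 4.** *In the MP setting, α-PSRO without the novelty bound can stop before meeting any SSCC. This happens in a two-player game, under every tie-breaking rule.*

## 5 Related Work

We first compare with the original analysis, and then turn to the sources of the other ingredients.

The algorithm and the four guarantees are due to Muller et al. (2020), whose proofs are the only earlier ones we know. We keep three of their ideas: the split between singletons and cycles in Proposition 1, the use of a move of score $1$ in Proposition 3, and an exit hidden behind a higher-scoring old move in Proposition 4. The differences are as follows.

- Their proof of Proposition 1 follows the α-Rank mass and the oracle's outputs through the run. Their proof of Proposition 3 separately bounds the score of each incumbent, according to whether its mass is zero. Lemma 1 replaces both arguments.
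- Their proof of Proposition 2 starts from the unproved claim that a final meta-SSCC consists of members of SSCCs of the game, and then argues that no member is missing. We check directly that no edge leaves it.
- Their proof of Proposition 4 traces five steps in a partly specified $3\times3\times3$ game. Ours needs one comparison of scores in Table 2.

They use three further games for the failures of best response. Two of these are zero-sum, a feature that Example 1 does not retain.

Reasoning only about the final population is the standard approach to double oracle methods (McMahan et al., 2003). Perez-Nieves et al. (2021) study convergence for a diversity-seeking variant of α-PSRO in two-player games. Table 2 follows the cycle-plus-outsider pattern of Muller et al.'s Example 1 and of the extended rock-paper-scissors game of McAleer et al. (2020), with different payoffs.

Sink components as a solution concept go back to Goemans et al. (2005); see Biggar and Shames (2025) for a survey. In the SP setting, the SSCC is the top cycle of a tournament, and its dominance over all outsiders is classical (Laslier, 1997). Appendix A.2 is an instance of stochastic stability (Young, 1993).

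## 6 Discussion

This paper derived the guarantees of α-PSRO from two stopping conditions. When PBR stops, no move improves *all* of a meta-SSCC. When novelty-bound PBR stops, no new move improves *any* of it. Neither fact depends on the values of the weights. The guarantees therefore persist if α-Rank is replaced by, for instance, the uniform distribution on each meta-SSCC. The weights may still affect the number of iterations, which we have not studied.

# Appendices

## A Examples

These examples show that our two conventions are needed for the original statements to hold. The proofs do not depend on them.

### A.1 Draws

In Table 2, set the payoffs of $B$ and $C$ against $X$ to $-3$. Now $X$ beats $A$ and draws with $B$ and $C$, and $\{X\}$ is still the only SP SSCC. On the population $\{A,B,C\}$ the weights are uniform and all four strategies score $1/3$, so the algorithm may stop. Thus Proposition 3 fails with draws, even when the SSCC is unique.

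### A.2 Restricting after the Limit

One could instead give the oracle the unnormalized restriction of $\pi$ to $D$. If $\pi(D)>0$, this is a positive multiple of $\pi_D$ and nothing changes. At least one meta-SSCC has $\pi(D)>0$ (Appendix C). Applied to that one, our proof of Proposition 2 still gives α-full convergence. Propositions 3 and 4 involve only populations with a single meta-SSCC, so they also stand.

The original proof of Proposition 1 asserts that the relevant meta-SSCC has positive mass. This can fail in the MP setting, and under this reading the proposition fails with it.

In Table 2, set the payoff of $X$ against $A$ to $-3$, which makes $H$ an SSCC. The population $\{A,X\}^2$ has meta-SSCCs $\{(A,A)\}$ and $\{(X,X)\}$. Put $q=e^{(m-1)\alpha}$. Detailed balance for (3) below gives masses proportional to $q^3$ at $(A,A)$, $q^4$ at $(X,X)$, and $1$ at the other two profiles. So $\pi$ is the point mass at $(X,X)$, and every unnormalized score is zero. The algorithm may then stop with just one node of $H$.

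## B Proofs

### B.1 Proof of Lemma 1

Suppose some move improves every node of $D$. It has score $1$, so the oracle returns a move $x$ of score $1$, which also improves every node of $D$. The population is final, so $x$ is old. Take any $s\in D$. Then $x(s)\in D$ by (2), so $x$ improves $x(s)$, contradicting (1). ∎

### B.2 Proof of Proposition 1

If the population ever contains a node of an SSCC $U$, so does the final population. A path in the final meta-game leads from this node to a meta-SSCC $D$, and $D\subseteq U$ because no edge leaves $U$. If $|D|>1$, then $D$ contains a cycle. If $D=\{s\}$, then no move improves $s$ by Lemma 1, so $U=\{s\}$. ∎

### B.3 Proof of Proposition 2

Let $D$ be a meta-SSCC of the final population. The oracle returned no new move, so every new move has score $0$ and improves no node of $D$. Together with (2), this shows that no edge of the game leaves $D$. Being strongly connected, $D$ is an SSCC. ∎

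### B.4 Proof of Proposition 3

Let $U$ be an SSCC and $u\in U$. No edge leaves $U$ and there are no draws, so $u$ beats every strategy outside $U$. Hence no SSCC is disjoint from $U$, which gives uniqueness. By Lemma 1, no final meta-SSCC is disjoint from $U$ either, so Proposition 1 applies. ∎

### B.5 Proof of Proposition 4

In Example 1, take the population $H$, which is its own only meta-SSCC. For player 1, switching to $X$ improves only $(C,A)$, whereas switching to $B$ improves both $(C,A)$ and $(A,A)$. So $X$ scores strictly less than $B$, and by symmetry the same holds for player 2. The algorithm stops without the only SSCC, $\{(X,X)\}$. ∎

The same happens from the single profile $(A,A)$: both players add $B$ and then $C$, which gives $H$.

## C α-Rank Weights in Detail

This appendix checks that the weights described in Section 3 are those of α-Rank. Fix a population and an integer $m\ge2$. For an old move $x$ with $x(s)\ne s$, let $\Delta$ be the left side minus the right side of the inequality defining "$x$ improves $s$". The walk of Omidshafiei et al. (2019) passes from $s$ to $x(s)$ with probability

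$$\frac{\eta}{1+e^{-\alpha\Delta}+\dots+e^{-(m-1)\alpha\Delta}}, \tag{3}$$

where $\eta\in(0,1]$ depends only on the population sizes. With the remaining probability it stays at $s$.

**Positivity** Along an edge $s\to t$ of the meta-game we have $\Delta>0$, so (3) is at least $\eta/m$. Stationarity then gives

$$\pi_\alpha(t)\ge(\eta/m)\,\pi_\alpha(s). \tag{4}$$

Within a meta-SSCC $D$, all ratios of masses are therefore bounded independently of $\alpha$. So every limit point of $\pi_\alpha(\,\cdot\mid D)$ is positive on $D$. Letting $\alpha\to\infty$ in (4) also shows that no edge of the meta-game leaves the support of $\pi$. That support thus contains a meta-SSCC, as used in Appendix A.2.

**Single Population** Here Muller et al. query the oracle with $\pi$ itself. Without draws, the meta-game has a single SSCC $D$, since an edge between two of them would leave one. The distribution $\pi$ is stationary for the limiting walk, which moves exactly along the edges, and every node outside $D$ is transient for that walk. Hence $\pi=\pi_D$, and their oracle is the one in Algorithm 1.
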